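# Optimal Designs for Kernel Tests using Incomplete $U$-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel test based on an incomplete $U$-statistic evaluates its kernel only on the edges of a graph, called the design. All regular designs of a given size yield the same variance. We show that they differ in the exponential rate at which the type II error decays against a fixed alternative. For wild bootstrap MMD, HSIC and KSD tests with bounded kernels, a sequence of regular designs reaches the benchmark exponent of the quadratic-time test if and only if its maximum cuts contain asymptotically half of the edges. The optimal two-sample exponent can therefore be reached at any superlinear cost. The usual design made of the first $R$ sub-diagonals misses it unless it covers almost the whole kernel matrix. For linear-time tests with mean degree $d$, we determine the smallest possible loss of exponent as $d$ grows, including the constant. For smooth alternatives this loss is of order $d^{-1/2}$ and is attained by disjoint blocks, whereas a random design loses order $d^{-1/3}$.

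## 1 Introduction

Kernel tests are a standard tool for the **two-sample**, **independence** and **goodness-of-fit** problems, but their statistics involve all pairs of $N$ observations. An incomplete $U$-statistic (Blom, 1976) keeps only $L$ pairs, which form the design. Schrab et al. (2022) calibrate such statistics with a wild bootstrap and prove power guarantees which depend on the design only through $L$. Their implementation uses the first $R$ sub-diagonals of the kernel matrix. In this paper, we ask which pairs should be kept so that the probability of missing a fixed alternative decays as fast as possible.

**Related work: error exponents.** Comparing tests of fixed level by their type II error exponents goes back to Hodges and Lehmann (1956). Optimal exponents can be obtained from partitions of the sample space (Tusnády, 1977). Zhu et al. (2021) show that quadratic-time MMD and KSD tests also attain them. Their argument treats the statistic as a function of the empirical distribution, which an incomplete statistic is not.

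**Related work: choice of design.** The variance of a second-order incomplete $U$-statistic depends only on the degrees of the design, and every regular design minimises it (Lee, 1990, Section 4.3). The tail bounds of Maurer (2022) and Ke (2026), and the normal approximations of Miglioli and Awan (2025), are also governed by the degrees. Domingo-Enrich et al. (2023) obtain the same MMD detection threshold $L^{-1/4}$ for block tests (Zaremba et al., 2013) and for incomplete tests. To our knowledge, the dependence of the error exponent on the design has not been studied. The closest extremal result is the theorem of Lee and Seo (2026) on antiferromagnetic spin systems, which we discuss in Appendix B.1.

**Contributions and outline.** Section 2 presents the tests and their exponents. In Section 3, we derive a lower tail bound which applies to general designs and is our main tool. In Section 4, we characterise the regular designs which lose no exponent, and show that choosing sub-diagonals leads to Chowla's cosine problem. In Section 5, we prove that blocks are asymptotically the best linear-time design, and compute the loss of a random design. All proofs are in Appendix C.

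## 2 Background

Let $Z_1,\dots,Z_N$ be i.i.d. with law $\mu$ on a standard Borel space. Let $v$ be a measurable map into a separable Hilbert space $\mathcal H$, with $\|v\|\le1$. We write
$$h(z,z')=\langle v(z),v(z')\rangle,\qquad v_i=v(Z_i),\qquad \bar v=\frac1N\sum_i v_i,\qquad m(\nu)=\mathbb E_\nu v.$$
A design $\mathcal D$ is a simple graph on $\{1,\dots,N\}$ with $L$ edges, adjacency matrix $A$, degrees $d_i$ and mean degree $\bar d=2L/N$. The statistic is
$$\overline U=\frac1L\sum_{\{i,j\}\in\mathcal D}h(Z_i,Z_j).$$

**Quantile estimation.** The wild bootstrap copies $U^1,\dots,U^B$ are obtained by multiplying each term by $\epsilon_i\epsilon_j$, with fresh i.i.d. Rademacher signs for each copy. The test rejects when
$$1+\#\{b:U^b\ge\overline U\}\le\alpha(B+1),$$
and it costs $\mathcal O(BL)$. The conditions of Appendix A.1 are in force throughout: $\alpha$ is fixed, $B\to\infty$ at any speed, and the degrees are not too unbalanced.

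**Error exponents.** Let $\beta_N$ be the probability of accepting under a fixed $\mu$. We write $\underline{\mathcal E}$ and $\overline{\mathcal E}$ for the lower and upper limits of $-N^{-1}\ln\beta_N$. Define
$$J(\rho)=\inf\{\mathrm{KL}(\nu\|\mu):\|m(\nu)\|\le\rho\},\qquad \mathcal E^*=J(0),\qquad \Phi(\rho)=\mathcal E^*-J(\rho).$$
Our benchmark is $\mathcal E^*$, which the complete design reaches (see Theorem 1). When $\mathcal E^*$ is finite, the infimum defining it has a unique minimiser $\mu_0$ (Lemma 2). We let $\Sigma=\mathbb E_{\mu_0}[v\otimes v]$ and
$$\tau_1=\operatorname{tr}\Sigma=\mathbb E_{\mu_0}h(Z,Z),\qquad \tau_2=\operatorname{tr}\Sigma^2=\mathbb E_{\mu_0\otimes\mu_0}h(Z,Z')^2.$$
We call $\mu$ *non-singular* if $0<\mathcal E^*<\infty$ and $\mu\ll\mu_0$. In that case $\tau_1,\tau_2>0$.

Rescaling $h$ does not change the test, so this setting contains the three statistics of Schrab et al. (2022) whenever their kernels are bounded. Below, $k$ and $\ell$ are kernels bounded by 1, and $k_x=k(x,\cdot)$.

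**Two-sample testing.** Here $Z=(X,Y)\sim p\otimes q$ and $v=(k_X-k_Y)/2$, with $k$ characteristic. Then $m(\nu)=0$ means that $\nu$ has equal marginals. Hence
$$\mu_0=p_0\otimes p_0\ \text{ with }\ p_0\propto\sqrt{pq},\qquad \mathcal E^*=-2\ln\int\sqrt{pq}.$$
Since $\mu_0$ is a null distribution, the Chernoff–Stein lemma shows that no level $\alpha$ test has a larger exponent. Any two distinct distributions with the same null sets give a non-singular alternative.

**Independence testing.** Here $Z=(X,Y,X',Y')$ consists of two observations, and $v=(k_X-k_{X'})\otimes(\ell_Y-\ell_{Y'})/4$. We do not claim that $\mathcal E^*$ is optimal among all independence tests. For this problem and the previous one, the test has non-asymptotic level $\alpha$ (Schrab et al., 2022, Proposition 1).

**Goodness-of-fit testing.** Here $Z\sim q$, and $h$ is a bounded Stein kernel whose discrepancy vanishes only at the model $p$. Then $\mathcal E^*=\mathrm{KL}(p\|q)$, which is again the Chernoff–Stein bound.

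## 3 Quantile and tail bounds for incomplete $U$-statistics

The first lemma shows that, on the exponential scale, the bootstrap quantile is close to zero.

**Lemma 1.** *For all fixed $\delta,C>0$ and all large $N$,*
$$\tfrac12\,\mathbb P(\overline U\le-\delta)\le\beta_N\le\mathbb P(\overline U\le\delta)+e^{-CN}.$$

The second lemma collects classical entropy arguments, following Csiszár (1975, 1984).

**Lemma 2.** *Let $F$ be an event of positive probability under $\mathbb P=\mu^{\otimes N}$.*

*(i) If $\nu$ is the average of the $N$ marginals of $\mathbb P(\cdot\mid F)$, then $-\ln\mathbb P(F)\ge N\,\mathrm{KL}(\nu\|\mu)$. In particular, $\mathbb P(\|\bar v\|\le\rho)\le e^{-NJ(\rho)}$.*

*(ii) For every law $\mathbb Q$ of the sample, $-\mathbb Q(F)\ln\mathbb P(F)\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$.*

*(iii) The function $J$ is convex and non-increasing, and $J(0+)=\mathcal E^*$. If $\mathcal E^*<\infty$, the minimiser $\mu_0$ exists and is unique, and every sequence with $m(\nu_n)\to0$ and $\limsup\mathrm{KL}(\nu_n\|\mu)\le\mathcal E^*$ converges to $\mu_0$ in total variation.*

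When $\mathcal E^*<\infty$, the function $\Phi$ is thus concave, with $\Phi(0)=0$ and $\Phi(1)=\mathcal E^*$. It follows that
$$\Phi(t\rho)\ge t\,\Phi(\rho)\quad\text{and}\quad\Phi(\rho)\ge\mathcal E^*\rho\qquad\text{for }t,\rho\in[0,1].\tag{1}$$

To bound $\beta_N$ from below, we need a law close to $\mathbb P$ under which $\overline U$ is negative. We let $v_i$ keep a mean of norm up to $\rho_i$, which saves entropy, and compensate by making neighbours in the design negatively correlated. The matrix $G$ below specifies how each observation reacts to the earlier ones.

**Lemma 3.** *Let $\mu$ be non-singular. Fix $\kappa,\eta>0$ and a bounded self-adjoint operator $K$ commuting with $\Sigma$, and set*
$$t_0=\operatorname{tr}(K^2\Sigma^2),\qquad t_1=\operatorname{tr}(K\Sigma^2),\qquad t_2=\operatorname{tr}(K^2\Sigma^3).$$
*There exists $d_0$ such that the following holds for every $d\ge d_0$ and every sequence of designs with $\bar d\to d$.*

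*For each $N$, let $\rho_1,\dots,\rho_N\in(0,d^{-\kappa}]$. Let $G$ be a strictly lower triangular $N\times N$ matrix whose rows satisfy $\|G_i\|_2\le d^{-\kappa}$, with $\sup_N\|G\|_{\mathrm{op}}<\infty$. Write $r_{ij}=|G_{ij}|+\sum_k|G_{ik}G_{jk}|$. If, for all large $N$,*
$$\frac1L\sum_{\{i,j\}\in\mathcal D,\ i>j}\Big(\rho_i\rho_j-t_1G_{ij}+t_2\langle G_i,G_j\rangle+\eta\,r_{ij}\Big)\le-\frac3{d^2},\tag{2}$$
*then*
$$\overline{\mathcal E}\le\limsup_N\frac1N\sum_i\Big(J(\rho_i)+\big(\tfrac{t_0}2+\eta\big)\|G_i\|_2^2\Big)+\frac1{d^2}.$$

The sequential construction in Appendix C.3 is related to the conditional linear family of Qaqish (2003) and to the self-balancing walk of Alweiss et al. (2021).

## 4 Designs attaining the optimal exponent

Let $\mathrm{maxcut}(\mathcal D)$ be the largest number of edges between a set of indices and its complement. The relative *surplus* of the design is
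$$s(\mathcal D)=\frac{2\,\mathrm{maxcut}(\mathcal D)}L-1.$$
A sequence of designs is *nearly regular* if $\sum_i|d_i-\bar d|=o(L)$.

**Theorem 1.** *Let $s_\infty=\limsup_N s(\mathcal D)$.*

*(i) If the designs are nearly regular and $s_\infty=0$, then $\underline{\mathcal E}\ge\mathcal E^*$ for every $\mu$.*

*(ii) For every non-singular $\mu$, there exists $c_\mu>0$ such that every sequence of designs with $s_\infty>0$ satisfies*
$$\underline{\mathcal E}\le\mathcal E^*-c_\mu s_\infty^2.$$

*(iii) Let $\lambda$ be the largest eigenvalue of the covariance of $v$ under $\mu$. If $\|m(\mu)\|^2<s_\infty\lambda^2/4$, then*
$$\underline{\mathcal E}\le\frac{\|m(\mu)\|^2}{s_\infty\lambda}.$$

*Parts (ii) and (iii) also hold for $\overline{\mathcal E}$, with $\liminf_N s(\mathcal D)$ in place of $s_\infty$.*

A large cut gives the test an additional way to fail. The observations on its two sides can deviate in opposite directions, and the resulting negative terms cancel the signal.

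The loss can be almost total. Take a Gaussian kernel, with $p=1$ and $q(x)=1+\frac12\sin(2\pi nx)$ on $[0,1]$. Then $\mathcal E^*$ does not depend on the positive integer $n$, while $m(\mu)\to0$ as $n\to\infty$ and $\lambda$ stays bounded below. So for nearly regular designs, the infimum of $\underline{\mathcal E}/\mathcal E^*$ over non-singular two-sample alternatives is 1 if $s_\infty=0$, and is 0 otherwise.

Aggregation does not remove the gap in (ii). That bound also holds for MMDAggInc (Schrab et al., 2022) with any fixed finite collection of bounded characteristic kernels, provided that $\ln B=o(N)$ (Appendix C.4).

We now consider the design made of the sub-diagonals with lags in a set $S$, that is, the pairs $\{i,i+r\}$ with $r\in S$. Define
$$\gamma(S)=-\min_{\omega\in\mathbb R}\frac1{|S|}\sum_{r\in S}\cos(r\omega).$$

**Proposition 1.** *(i) If $\max S=o(N)$, the designs are nearly regular and*
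$$\gamma(S)/2-o(1)\le s(\mathcal D)\le\gamma(S)+o(1).$$

*(ii) Let $S=\{1,\dots,R\}$. If $R=o(N)$, then $\liminf s(\mathcal D)\ge1/(3\pi)$. For general $R\le N-1$ and non-singular $\mu$, we have $\underline{\mathcal E}\ge\mathcal E^*$ if and only if $R/N\to1$.*

Consecutive sub-diagonals thus lose exponent even when $R=N/2$. Minimising $\gamma(S)$ for given $|S|$ is the cosine problem of Chowla (1965), and its classical example gives good lags. Let $a_1<\dots<a_n$ be integers with distinct pairwise differences, and let $S$ be the set of these differences. Then
$$2\sum_{r\in S}\cos(r\omega)=\Big|\sum_je^{\mathrm ia_j\omega}\Big|^2-n,$$
so $\gamma(S)\le1/(n-1)$. These lags reach $\mathcal E^*$ whenever $n\to\infty$ and $\max S=o(N)$. Since $n$ and $B$ may grow arbitrarily slowly, any superlinear computational budget suffices.

## 5 Optimal linear-time designs

We now fix $d$ and consider sequences of designs with $\bar d\to d$, so that $L\sim dN/2$. In this section, statements about $\mathcal E$ hold for both $\underline{\mathcal E}$ and $\overline{\mathcal E}$. The terms $o(1)$ vanish as $d\to\infty$, uniformly over the sequences of designs.

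Some statements use the condition
$$\Phi(\rho)\sim c\rho^a\quad\text{as }\rho\to0,\qquad\text{for some }c>0,\ a\in(0,1].\tag{P}$$
It holds with $a=1$ for smooth alternatives.

**Proposition 2.** *Let $\mu$ be non-singular, with $\ln(d\mu/d\mu_0)=\langle w,v\rangle+\text{constant}$ for some $w\in\mathcal H$. Take $w$ of minimal norm. Then (P) holds with $a=1$ and $c=\|w\|$. For the two-sample problem, this applies whenever $q\ne p$ and $q\propto pe^{-f}$ with $f$ in the RKHS of $k$.*

For integer $d$, the *block design* consists of $\lfloor N/(d+1)\rfloor$ disjoint complete graphs on $d+1$ indices. Our main result is that it has the smallest loss, including the constant.

**Theorem 2.** *Let $\mu$ be non-singular.*

*(i) The block design satisfies*
$$\mathcal E^*-\mathcal E=(1+o(1))\,\Phi\big(\sqrt{\tau_1/d}\big).$$

*(ii) Consider designs with $\bar d\to d$ and maximal degree at most $d$. Let $\chi=\limsup_N\operatorname{tr}(A^3)/(Nd^2)\in[0,1]$. Then*
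$$\mathcal E^*-\mathcal E\ge(1-o(1))\,\Phi\big(\sqrt{(2-\chi)\tau_1/d}\big).$$

*(iii) Under (P), every sequence of designs with $\bar d\to d$ satisfies*
$$\mathcal E^*-\mathcal E\ge(1-o(1))\,\Phi\big(\sqrt{\tau_1/d}\big).$$
*Without (P), this holds with the factor $23/27-o(1)$ in place of $1-o(1)$.*

By (i) and (ii), blocks are asymptotically optimal among regular designs for every non-singular alternative, with no smoothness assumption. Under (P), part (ii) also shows that a regular design can match them only if $\chi\to1$. This means that almost all pairs of adjacent edges must lie in a triangle.

Random designs have almost no triangles, and their loss is of a larger order.

**Theorem 3.** *Let $\mu$ be non-singular and satisfy (P). Define*
$$\Psi(d)=\max_{\rho\ge0}\Big\{c\rho^a-\frac{d\rho^4}{4\tau_2}\Big\}=\Big(1-\frac a4\Big)\,c\,\Big(\frac{ac\tau_2}d\Big)^{a/(4-a)}.$$

*(i) Designs with $\bar d\to d$, maximal degree at most $2d$ and $o(N)$ triangles satisfy $\mathcal E^*-\mathcal E\ge(1-o(1))\Psi(d)$.*

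*(ii) Draw $\lfloor dN/2\rfloor$ pairs uniformly without replacement. There are sets $\mathcal G_N$ of designs, whose probability tends to 1 as $N\to\infty$, such that every sequence of designs chosen from the sets $\mathcal G_N$ satisfies*
$$\mathcal E^*-\mathcal E=(1+o(1))\Psi(d).$$

For the alternatives of Proposition 2, the results can be summarised as follows.

> | Design with about $dN/2$ pairs | Loss $\mathcal E^*-\mathcal E$, to leading order |
> |---|---|
> | Any design satisfying Appendix A.1 | at least $\lVert w\rVert\,(\tau_1/d)^{1/2}$ |
> | Disjoint blocks | $\lVert w\rVert\,(\tau_1/d)^{1/2}$ |
> | Uniformly random pairs | $\frac34\,(\lVert w\rVert^4\tau_2/d)^{1/3}$ |
> | First $d/2$ sub-diagonals | at least a positive constant |

Coming within $\varepsilon$ of $\mathcal E^*$ therefore takes of order $N/\varepsilon^2$ pairs with the best design, and of order $N/\varepsilon^3$ random pairs.

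## References

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021). Discrepancy minimization via a self-balancing walk. In *STOC*.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika*, 63:573–580.

Carlson, C., Kolla, A., Li, R., Mani, N., Sudakov, B., and Trevisan, L. (2021). Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. *SIAM Journal on Discrete Mathematics*, 35.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. In *FOCS*.

Chowla, S. (1965). Some applications of a method of A. Selberg. *Journal für die reine und angewandte Mathematik*, 217:128–132.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793.

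Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). Compress then test: powerful kernel testing in near-linear time. In *AISTATS*.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics*, 27:324–335.

Janson, S., Łuczak, T., and Ruciński, A. (2000). *Random Graphs*. Wiley.

Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. arXiv:2607.17048.

Lee, A. J. (1990). *U-statistics: Theory and Practice*. Marcel Dekker.

Lee, J. and Seo, J. (2026). Antiferromagnetic models are clique-minimizing. arXiv:2608.17920.

Maurer, A. (2022). Exponential finite sample bounds for incomplete U-statistics. arXiv:2207.03136.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Miglioli, C. and Awan, J. (2025). Incomplete U-statistics of equireplicate designs: Berry-Esseen bound and efficient construction. arXiv:2510.20755.

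Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706.

Qaqish, B. F. (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. *Biometrika*, 90:455–463.

Schrab, A., Kim, I., Guedj, B., and Gretton, A. (2022). Efficient aggregated kernel tests using incomplete $U$-statistics. In *NeurIPS*.

Tusnády, G. (1977). On asymptotically optimal tests. *Annals of Statistics*, 5:385–393.

Zaremba, W., Gretton, A., and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. In *NeurIPS*.

Zhu, S., Chen, B., Chen, Z., and Yang, P. (2021). Asymptotically optimal one- and two-sample testing with kernels. *IEEE Transactions on Information Theory*, 67. arXiv:1908.10037.

---

# Supplementary material

## A Assumptions

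### A.1 Assumptions for all results

- The map $v$, the law $\mu$ and the level $\alpha\in(0,1)$ do not depend on $N$, and $\|v\|\le1$.
- The number of bootstrap copies satisfies $B\to\infty$.
- For a fixed, arbitrary constant $M\ge2$, all designs satisfy $L\ge1$ and $N^{-1}\sum_id_i^2\le M\bar d^{\,2}$ for large $N$.

The last condition keeps the variance of $\overline U$ of order at most $1/N$. It holds for blocks, for the sub-diagonal designs of Proposition 1, and with high probability for the random designs of Theorem 3 with $d\ge3$. Since $\sum_id_i^2\ge2L$, it implies
$$\sum_i(2d_i/L)^2\le16M/N\qquad\text{and}\qquad L\ge N/(2M).\tag{3}$$

### A.2 Non-singularity for the independence problem

Suppose that $k\otimes\ell$ is characteristic, and that $f=\ln(p_{xy}/p_xp_y)$ is bounded and not almost everywhere zero. Then $m(\mu)\ne0$. Let
$$\Lambda=\tfrac12\big(f(x,y)+f(x',y')-f(x,y')-f(x',y)\big).$$
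The law $\mu_1\propto e^{-\Lambda}\mu$ is invariant under swapping $y$ and $y'$, so $m(\mu_1)=0$.

If $m(\nu)=0$, then $\nu_{XY}+\nu_{X'Y'}=\nu_{XY'}+\nu_{X'Y}$, so $\mathbb E_\nu\Lambda=0$. Hence $\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\mu_1)+\mathrm{KL}(\mu_1\|\mu)$. Thus $\mu_0=\mu_1$, and $\mu$ is non-singular.

## B Discussions

### B.1 Comparison with Lee and Seo (2026)

The Laplace transform $\mathbb E e^{-tL\overline U}$, for $t>0$, is the partition function of a spin system on $\mathcal D$ with interaction $e^{-th}$. Lee and Seo (2026) prove that disjoint cliques minimise the partition function per vertex among $d$-regular graphs whenever the interaction has at most one positive eigenvalue. This covers the case where $v$ takes two values, and it holds at every $d$.

However, $e^{-th}$ already has two positive eigenvalues when $v$ takes the values $-1,0,1$. Moreover, a lower bound on a Laplace transform does not by itself give a matching lower bound on a tail. Theorem 2 bounds the tail for every bounded $v$, but only as $d\to\infty$.

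### B.2 Limitations and open directions

Our results concern exponentially small errors against fixed alternatives. They do not rank designs at moderate power, and do not improve uniform separation rates. In Section 5, the limit in $N$ is taken first, and we do not identify the best design at a given finite $d$. Unbounded Stein kernels and bandwidths shrinking with $N$ are not covered.

## C Proofs

We use two concentration inequalities.

- **McDiarmid (1989).** Suppose that changing the $i$th of several independent variables changes $f$ by at most $c_i$. Then each of $\mathbb P(\pm(f-\mathbb Ef)\ge\delta)$ is at most $\exp(-2\delta^2/\sum_ic_i^2)$.
- **Pinelis (1994, Theorem 3.5).** A sum $\zeta$ of Hilbert-valued martingale differences with norms bounded by $c_i$ satisfies $\mathbb P(\|\zeta\|\ge r)\le2\exp(-r^2/(2\sum_ic_i^2))$.

### C.1 Proof of Lemma 1

Condition on the data. Each $U^b$ is centred, and changing $\epsilon_i$ changes it by at most $2d_i/L$. By (3), each of the events $\pm U^b\ge\delta$ has probability at most $p_N=e^{-\delta^2N/(8M)}$.

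If $\overline U>\delta$, acceptance requires at least $\alpha B-1$ copies above $\delta$. For large $N$, this has probability at most
$$2^Bp_N^{\alpha B-1}\le(2p_N^{\alpha/2})^B\le e^{-CN},$$
because $B\to\infty$.

If $\overline U\le-\delta$, rejection requires at least $(1-\alpha)B$ copies below $-\delta$. By Markov's inequality, this has probability at most $p_N/(1-\alpha)$, which is at most $1/2$ for large $N$. ∎

### C.2 Proof of Lemma 2

(i) We have $-\ln\mathbb P(F)=\mathrm{KL}(\mathbb P(\cdot\mid F)\|\mathbb P)$. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Convexity then gives the first claim. For $F=\{\|\bar v\|\le\rho\}$, the vector $m(\nu)=\mathbb E[\bar v\mid F]$ has norm at most $\rho$.

(ii) Apply the data processing inequality to the indicator of $F$, and bound the binary entropy by $\ln2$.

(iii) Monotonicity is clear, and convexity follows by mixing laws. Since $J(0+)\le\mathcal E^*$, we may assume that $J(0+)<\infty$. Take any sequence with $m(\nu_n)\to0$ and $\limsup\mathrm{KL}(\nu_n\|\mu)\le J(0+)$. Such sequences exist. With $\bar\nu=(\nu_n+\nu_l)/2$, we have
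$$\mathrm{KL}(\nu_n\|\bar\nu)+\mathrm{KL}(\nu_l\|\bar\nu)=\mathrm{KL}(\nu_n\|\mu)+\mathrm{KL}(\nu_l\|\mu)-2\,\mathrm{KL}(\bar\nu\|\mu).$$
The right side tends to 0 as $n,l\to\infty$, because $\mathrm{KL}(\bar\nu\|\mu)\ge J(\|m(\bar\nu)\|)$. By Pinsker's inequality, the sequence is Cauchy in total variation.

Its limit $\mu_0$ satisfies $m(\mu_0)=0$. Lower semicontinuity gives $\mathrm{KL}(\mu_0\|\mu)\le J(0+)$, so $J(0+)=\mathcal E^*$ and $\mu_0$ is a minimiser. Interleaving two such sequences shows that they have the same limit, which also proves uniqueness. ∎

### C.3 Proof of Lemma 3

Unless stated otherwise, $o(1)$ and $O(\cdot)$ refer to $d\to\infty$. They are uniform in $N$, in the indices, and in the choices of $\mathcal D$, $G$ and $\rho_i$.

**Construction.** Choose laws $\nu_i$ with $\mathrm{KL}(\nu_i\|\mu)\le J(\rho_i)+d^{-3}$, whose means $m_i=m(\nu_i)$ satisfy $\|m_i\|\le\rho_i$. By Lemma 2 (iii), every $\nu_i$ is within $o(1)$ of $\mu_0$ in total variation. Let $\Sigma_i$ be the covariance of $v$ under $\nu_i$.

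We define a law $\mathbb Q$ recursively. Expectations in this proof are under $\mathbb Q$. Given $Z_1,\dots,Z_{i-1}$, set $\xi_j=v_j-\mathbb E[v_j\mid Z_1,\dots,Z_{j-1}]$ for $j<i$, and
$$\zeta_i=\sum_{j<i}G_{ij}\xi_j,\qquad\zeta_i'=\zeta_i\mathbf 1\{\|\zeta_i\|\le d^{-\kappa/2}\},\qquad\zeta_i''=\zeta_i-\zeta_i'.$$
Draw $Z_i$ from $(1+u_i)\nu_i$, where
$$u_i(z)=-\langle K\zeta_i',v(z)-m_i\rangle.$$
This is a probability measure for large $d$, since $\int u_i\,d\nu_i=0$ and $|u_i|\le2\|K\|d^{-\kappa/2}$.

Let $S_i$ be the conditional covariance of $v_i$ given the past. As $v$ is bounded, both $\Sigma_i$ and $S_i$ are within $o(1)$ of $\Sigma$ in trace norm, for every value of the past.

The $\xi_j$ are martingale differences of norm at most 2. Pinelis' inequality gives $\mathbb Q(\|\zeta_i\|\ge r)\le2e^{-r^2d^{2\kappa}/8}$, and therefore
$$\mathbb E\|\zeta_i''\|^2=O(d^{-10}).\tag{4}$$

**Entropy.** By the chain rule,
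$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_i\Big(\mathrm{KL}(\nu_i\|\mu)+\mathbb E\!\int(1+u_i)\ln(1+u_i)\,d\nu_i+\mathbb E\!\int u_i\ln\frac{d\nu_i}{d\mu}\,d\nu_i\Big).$$
A Taylor expansion bounds the second term by
$$\big(\tfrac12+o(1)\big)\mathbb E\langle\zeta_i,K\Sigma_iK\zeta_i\rangle=\big(\tfrac12+o(1)\big)\sum_jG_{ij}^2\,\mathbb E\operatorname{tr}(K\Sigma_iKS_j)=\big(\tfrac{t_0}2+o(1)\big)\|G_i\|_2^2.$$
The third term is linear in $\mathbb E\zeta_i'=-\mathbb E\zeta_i''$. It is $O(d^{-5})$ by (4), since $\int|\ln(d\nu_i/d\mu)|\,d\nu_i\le\mathrm{KL}(\nu_i\|\mu)+2/e=O(1)$. Thus, for large $d$,
$$\frac1N\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac1N\sum_i\Big(J(\rho_i)+\big(\tfrac{t_0}2+\eta\big)\|G_i\|_2^2\Big)+O(d^{-3}).\tag{5}$$

**Removing the truncation.** Let $\Gamma_i=\Sigma_iK$. The conditional mean of $v_i$ is $m_i-\Gamma_i\zeta_i'$, so
$$v_i=m_i+(V\xi)_i+e_i,\qquad e_i=\Gamma_i\zeta_i''.$$
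Here $V$ is the deterministic operator on $\mathcal H^N$ with blocks $V_{ik}=\mathbf 1\{i=k\}I-G_{ik}\Gamma_i$. Its norm is bounded in $N$.

Deleting the $e_i$ changes $\langle v_i,v_j\rangle$ by at most $\|e_i\|+\|e_j\|+\|e_i\|\|e_j\|$, whose mean is $O(d^{-5})$ by (4). By Markov's inequality, with probability $1-O(d^{-3})$,
$$\overline U\le d^{-2}+\frac1{2L}\Big(\langle\mathbf m,A\mathbf m\rangle+2\langle V^*A\mathbf m,\xi\rangle+\langle\xi,H\xi\rangle\Big),\tag{6}$$
where $\mathbf m=(m_i)_i$, the matrix $A$ acts blockwise, and $H=V^*AV$.

**Concentration.** In this step $d$ is fixed and $N\to\infty$. Bounding $\|A^2\|_{\mathrm{op}}$ by its largest row sum, and using the Cauchy–Schwarz inequality, gives
$$\|A\|_{\mathrm{op}}^2\le\max_i\sum_jA_{ij}d_j\le\Big(\sum_jd_j^2\Big)^{3/4}=O(N^{3/4}).$$
The linear term in (6) is centred, with variance $O(\|V^*A\mathbf m\|^2)=O(N^{7/4})$. Next,
$$\langle\xi,H\xi\rangle-\sum_k\operatorname{tr}(H_{kk}S_k)=\sum_k\big(\langle\xi_k,H_{kk}\xi_k\rangle-\operatorname{tr}(H_{kk}S_k)\big)+2\sum_k\Big\langle\xi_k,\sum_{l<k}H_{kl}\xi_l\Big\rangle.$$
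Both sums on the right are martingales. The first has variance at most $16N\|H\|_{\mathrm{op}}^2$. The second, without its factor 2, has variance at most
$$4\sum_l\sum_{k>l}\mathbb E\|H_{kl}\xi_l\|^2\le16N\|H\|_{\mathrm{op}}^2.$$
These bounds are also $O(N^{7/4})$. Hence all three centred terms tend to zero in probability after division by $L$.

**The remaining terms.** Expanding $H$ gives
$$\frac12\sum_k\operatorname{tr}(H_{kk}S_k)=\sum_{\{i,j\}\in\mathcal D,\ i>j}\Big(-G_{ij}\operatorname{tr}(\Gamma_iS_j)+\sum_kG_{ik}G_{jk}\operatorname{tr}(\Gamma_iS_k\Gamma_j^*)\Big).$$
For large $d$, the two traces on the right are always within $\eta$ of $t_1$ and $t_2$, respectively. Also, $\langle m_i,m_j\rangle\le\rho_i\rho_j$. Combining (2) and (6), we obtain
$$\liminf_N\mathbb Q(\overline U\le-d^{-2})\ge1-O(d^{-3}).$$
The right side of (5) is $O(1)$. Lemma 2 (ii) and Lemma 1 now give the stated bound with remainder $O(d^{-3})$, which is at most $d^{-2}$ for large $d$. ∎

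### C.4 Proof of Theorem 1

Write $\mathcal A(x)=L^{-1}\sum_{\{i,j\}\in\mathcal D}x_ix_j$ and $s=s(\mathcal D)$. Since $\mathcal A$ is affine in each coordinate,
$$s=-\min_{x\in\{-1,1\}^N}\mathcal A(x)=-\min_{x\in[-1,1]^N}\mathcal A(x)>0.\tag{7}$$

**Proof of (i).** We use the truncated Gaussian rounding of Charikar and Wirth (2004). Let $\tilde v=(2L)^{-1}\sum_id_iv_i$ and $u_i=(v_i-\tilde v)/2$. Then $\|u_i\|\le1$ and $\sum_id_iu_i=0$, so
$$\overline U=\|\tilde v\|^2+\frac4L\sum_{\{i,j\}\in\mathcal D}\langle u_i,u_j\rangle.$$
Let $g$ be a centred Gaussian vector with covariances $\langle u_i,u_j\rangle$, and let $g_i'$ be $g_i$ clipped to $[-t,t]$. Set $\varepsilon_t^2=\mathbb E(|g_0|-t)_+^2$, where $g_0$ is standard normal. By the Cauchy–Schwarz inequality, $|\mathbb Eg_ig_j-\mathbb Eg_i'g_j'|\le2\varepsilon_t$. By (7), $\mathcal A(g')\ge-t^2s$. Hence
$$\overline U\ge\|\tilde v\|^2-4t^2s-8\varepsilon_t.$$
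Take $t=s^{-1/4}$. Near regularity gives $\|\tilde v-\bar v\|\to0$, so $\overline U\ge\|\bar v\|^2-o(1)$ as $N\to\infty$, uniformly in the data. Lemmas 1 and 2 (i) yield $\underline{\mathcal E}\ge J(\sqrt{2\delta})$ for every $\delta>0$. Letting $\delta\to0$ and using Lemma 2 (iii) proves (i).

**Product laws.** Under any product law $\mathbb Q$, McDiarmid's inequality and (3) show that $\overline U-\mathbb E_{\mathbb Q}\overline U\to0$ in probability. By Lemmas 1 and 2 (ii), along any subsequence on which $\limsup\mathbb E_{\mathbb Q}\overline U<0$,
$$\limsup\Big(-\frac1N\ln\beta_N\Big)\le\limsup\frac1N\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{8}$$
We work along a subsequence on which $\liminf s\ge s_\infty$. For the claims about $\overline{\mathcal E}$, we use the whole sequence and its lower limit. Let $x$ be a sign vector attaining (7). We are free to replace $x$ with $-x$.

**Proof of (ii).** Choose the sign so that $\sum_ix_i\ge0$. Set $t=s_\infty/16$ and $y_i=(1-t)x_i+t$. Then $N^{-1}\sum_iy_i\ge t$, and eventually $\mathcal A(y)\le-s+4t\le-s_\infty/2$.

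The function $f=\ln(d\mu/d\mu_0)$ is $\mu_0$-integrable with mean $-\mathcal E^*$. It is not constant, because $\mu$ and $\mu_0$ are distinct and have the same null sets. Let
$$\varphi=\mathbf 1\{f>-\mathcal E^*\}-\mu_0(f>-\mathcal E^*),\qquad b=\mathbb E_{\mu_0}[\varphi f]>0.$$
For $|u|\le1$, let $\nu_u=(1+u\varphi)\mu_0$. Then
$$\mathrm{KL}(\nu_u\|\mu)=\mathrm{KL}(\nu_u\|\mu_0)-\mathbb E_{\nu_u}f\le u^2+\mathcal E^*-ub.$$
This is below $\mathcal E^*$ for small $u>0$. By the definition of $\mathcal E^*$, we must have $\mathbb E_{\mu_0}[\varphi v]\ne0$.

Take $\mathbb Q=\bigotimes_i\nu_{uy_i}$, with $u=t\min(b,1)/2$. Then
$$\mathbb E_{\mathbb Q}\overline U=u^2\|\mathbb E_{\mu_0}[\varphi v]\|^2\mathcal A(y),\qquad\frac1N\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathcal E^*+u^2-ubt\le\mathcal E^*-u^2.$$
So (8) proves (ii), with $c_\mu=\min(b,1)^2/1024$.

For the two-sample problem, this $\mathbb Q$ does not depend on the characteristic kernel. Given finitely many kernels, all their statistics are therefore below some $-\delta<0$ with $\mathbb Q$-probability tending to 1. If $\ln B=o(N)$, the bound $p_N$ of Appendix C.1 shows that all bootstrap copies exceed $-\delta$ with probability tending to 1, uniformly in the data. The aggregated test then accepts, whatever its level correction. Lemma 2 (ii) gives the same bound on its exponent.

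**Proof of (iii).** Write $m=m(\mu)$, and let $e$ be a unit eigenvector for $\lambda$. For $|u|\le1/2$, the law $\nu_u=(1+u\langle e,v-m\rangle)\mu$ satisfies
$$m(\nu_u)=m+u\lambda e,\qquad\mathrm{KL}(\nu_u\|\mu)\le u^2\lambda.$$
Choose the sign of $x$ so that $\langle m,e\rangle\sum_id_ix_i\le0$, and take $\mathbb Q=\bigotimes_i\nu_{ux_i}$ with $u>0$. Then $\mathbb E_{\mathbb Q}\overline U\le\|m\|^2-u^2\lambda^2s$. Apply (8), and let $u^2$ decrease to $\|m\|^2/(s_\infty\lambda^2)<1/4$. ∎

### C.5 Proof of Proposition 1

(i) All but $o(N)$ indices have the maximal possible degree $2|S|$. So the designs are nearly regular and $L\sim N|S|$.

Take $x_i=\cos(\omega i+\phi)$ with $\phi$ uniform on $[0,2\pi]$. Then
$$\mathbb E\mathcal A(x)=\frac1{2L}\sum_{r\in S}(N-r)\cos(r\omega),$$
and (7) gives the lower bound. For any $x\in[-1,1]^N$,
$$L\mathcal A(x)=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jx_je^{\mathrm ij\omega}\Big|^2\sum_{r\in S}\cos(r\omega)\,d\omega\ge-\gamma(S)|S|N,$$
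which gives the upper bound.

(ii) At $\omega=3\pi/(2R+1)$,
$$\sum_{r=1}^R\cos(r\omega)=\frac{\sin((R+\frac12)\omega)}{2\sin(\omega/2)}-\frac12\le-\frac{2R+1}{3\pi}.$$
Thus $\gamma(S)\ge2/(3\pi)$, and (i) settles the case $R=o(N)$.

Suppose that $R/N\to\theta\in(0,1)$ along a subsequence. Choose three equally spaced points of $(0,1)$, with spacing strictly between $\theta/2$ and $\min(\theta,1/2)$. Around the corresponding indices, take three intervals of $n=\lfloor\varepsilon N\rfloor$ indices. For small $\varepsilon$, each interval is a clique, the middle one is completely joined to the others, and no edge joins the outer two. Give them the values $1,-1,1$, and set $x=0$ elsewhere. Then
$$L\mathcal A(x)=3\binom n2-2n^2\le-n^2/2,$$
so $s$ stays bounded away from zero.

Hence $s_\infty>0$ unless $R/N\to1$, and Theorem 1 (ii) applies. If $R/N\to1$, the design differs from the complete one by $o(N^2)$ edges, and Theorem 1 (i) applies. ∎

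### C.6 Proof of Proposition 2

Integrating under $\mu_0$ shows that the constant is $-\mathcal E^*$. Hence
$$\mathrm{KL}(\nu\|\mu)=\mathcal E^*+\mathrm{KL}(\nu\|\mu_0)-\langle w,m(\nu)\rangle,$$
and $\Phi(\rho)\le\|w\|\rho$.

For $u\in\mathcal H$ with $\Sigma u\ne0$, and small $\rho$, take $\nu=(1+\rho\langle u,v\rangle/\|\Sigma u\|)\mu_0$. Its mean is $\rho\Sigma u/\|\Sigma u\|$, and $\mathrm{KL}(\nu\|\mu_0)=O(\rho^2)$. Thus
$$\liminf_{\rho\to0}\Phi(\rho)/\rho\ge\langle w,\Sigma u\rangle/\|\Sigma u\|.$$
Since $w$ has minimal norm, it is orthogonal to the kernel of $\Sigma$, and so lies in the closure of its range. The supremum over $u$ is therefore $\|w\|$.

In the two-sample case, $\ln(d\mu/d\mu_0)$ equals $\frac12(f(x)-f(y))=\langle f,v\rangle$ up to a constant. ∎

### C.7 Proof of Theorem 2

**Upper bound on the loss of blocks.** Unused observations do not affect the exponent, so assume that $d+1$ divides $N$. Expanding the squared norm of each block sum and applying the Cauchy–Schwarz inequality gives
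$$d\,\overline U\ge(d+1)\|\bar v\|^2-\frac1N\sum_i\|v_i\|^2.$$
Let $F=\{\overline U\le d^{-2}\}$, which we may assume has positive probability. Let $\nu$ be as in Lemma 2 (i). Conditional expectation and Jensen's inequality give
$$d\,\|m(\nu)\|^2\le\mathbb E_\nu\|v\|^2+1/d.$$
If $\mathrm{KL}(\nu\|\mu)\le\mathcal E^*$, Lemma 2 (iii) implies that $\mathbb E_\nu\|v\|^2=\tau_1+o(1)$, uniformly in $N$. So in all cases,
$$\mathrm{KL}(\nu\|\mu)\ge J\big(\sqrt{(\tau_1+o(1))/d}\big).$$
Lemmas 1 and 2 (i), together with (1), give the upper bound in (i). The matching lower bound follows from (ii).

**A common construction for (ii) and (iii).** Fix $\varepsilon\in(0,1/4)$. Constants may now depend on $\varepsilon$. Let $\Pi$ project onto finitely many eigenvectors of $\Sigma$ with positive eigenvalues, chosen so that $\tau=\operatorname{tr}(\Pi\Sigma)\ge(1-\varepsilon)\tau_1$. Take $K=\Sigma^{-1}\Pi$, so that $t_1=t_2=\tau$.

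Suppose that a symmetric matrix $W$ with rows $W_i$, and positive numbers $\rho_i=O(d^{-1/2})$, satisfy
$$-3I\preceq W\preceq I,\qquad|W_{ii}|\le1/d,\qquad\|W_i\|_2^2=O(1/d).\tag{9}$$
Suppose also that, for large $N$ and some $c_0>0$ independent of $d$,
$$\frac1L\sum_{\{i,j\}\in\mathcal D}\big(\rho_i\rho_j-(1-\varepsilon)\tau W_{ij}\big)\le-\frac{c_0}d.\tag{10}$$
Consider the Cholesky factorisation
$$I-(1-\varepsilon)W=(I-G)\Delta(I-G)^\top,\tag{11}$$
with $G$ strictly lower triangular and $\Delta$ diagonal. The left side has its spectrum in $[\varepsilon,4]$. The Schur complement formula therefore gives
$$|\Delta_{ii}-1|\le|W_{ii}|+\|W_i\|_2^2/\varepsilon=O(1/d).$$
The diagonal of (11) then gives $\|G_i\|_2^2=O(1/d)$. Moreover, $\|I-G\|_{\mathrm{op}}^2\le4/\min_i\Delta_{ii}\le8$ for large $d$.

For $i>j$, the $(i,j)$ entry of (11) gives
$$-G_{ij}+\langle G_i,G_j\rangle=-(1-\varepsilon)W_{ij}+O(r_{ij}/d).$$
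By the Cauchy–Schwarz inequality and $L\sim dN/2$,
$$\frac1L\sum_{\{i,j\}\in\mathcal D,\ i>j}r_{ij}\le\Big(\frac1L\sum_i\|G_i\|_2^2\Big)^{1/2}+\max_i\|G_i\|_2^2=O(1/d).$$
The left side of (2) is thus at most $-c_0/d+O(\eta/d)+O(d^{-2})$. For a small fixed $\eta$ and large $d$, Lemma 3 applies with $\kappa=1/3$, and yields
$$\mathcal E^*-\overline{\mathcal E}\ge\liminf_N\frac1N\sum_i\Phi(\rho_i)-O(1/d).\tag{12}$$
By (1), the remainder is negligible compared with $\Phi(\sqrt{\tau_1/d})$.

It remains to choose $W$. Our choices resemble the vector constructions used for Max-Cut by Carlson et al. (2021).

**Proof of (ii).** Take
$$W=I-(I-A/d)^2=2A/d-A^2/d^2.$$
Since $\|A\|_{\mathrm{op}}\le d$, the spectrum of $W$ lies in $[-3,1]$ and $\|W_i\|_2\le3/\sqrt d$. Also, $W_{ii}=-d_i/d^2$. So (9) holds.

The average of $W_{ij}$ over the edges is $2/d-\operatorname{tr}(A^3)/(2Ld^2)$, whose lower limit is $(2-\chi)/d$. Hence (10) holds with
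$$\rho_i^2=(1-2\varepsilon)(2-\chi)\tau/d,\qquad c_0=\varepsilon\tau/2.$$
Apply (12) and (1), let $d\to\infty$, and then let $\varepsilon\to0$.

**Proof of (iii).** Set
$$\tilde d_i=d_i+\varepsilon d,\qquad W_{ij}=A_{ij}(\tilde d_i\tilde d_j)^{-1/2},\qquad\rho_i^2=(1-2\varepsilon)\tau/\tilde d_i.$$
The inequality $|x^\top Ax|\le\sum_id_ix_i^2$ gives $\|W\|_{\mathrm{op}}\le1$. Also, $W_{ii}=0$ and $\|W_i\|_2^2\le1/(\varepsilon d)$. So (9) holds.

By the arithmetic–geometric mean inequality and Jensen's inequality,
$$\frac1L\sum_{\{i,j\}\in\mathcal D}W_{ij}\ge\Big(\frac1{2L}\sum_id_i^2+\varepsilon d\Big)^{-1}\ge\frac1{M\bar d+\varepsilon d}.$$
Each summand of (10) equals $-\varepsilon\tau W_{ij}$, so (10) holds with $c_0=\varepsilon\tau/(M+1)$.

Write $\rho_i=\bar\rho\,z_i^{-1/2}$, where $\bar\rho^{\,2}=(1-2\varepsilon)\tau/(\bar d+\varepsilon d)$ and the numbers $z_i=\tilde d_i/(\bar d+\varepsilon d)$ have average 1. Under (P), since $\max_i\rho_i=o(1)$ and $z\mapsto z^{-a/2}$ is convex,
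$$\frac1N\sum_i\Phi(\rho_i)\ge(1-o(1))\,c\bar\rho^{\,a}.$$
Without (P), we use (1) and the tangent to $z^{-1/2}$ at $z=9/4$ to get
$$\Phi(\rho_i)\ge\Phi(\bar\rho)\min(1,z_i^{-1/2})\ge\Phi(\bar\rho)(1-4z_i/27).$$
The right side has average $\frac{23}{27}\Phi(\bar\rho)$. In both cases we conclude from (12), letting $d\to\infty$ and then $\varepsilon\to0$. ∎

### C.8 Proof of Theorem 3

The maximum defining $\Psi(d)$ is attained at $\rho_*=(ac\tau_2/d)^{1/(4-a)}$, where $d\rho_*^4/(4\tau_2)=ac\rho_*^a/4$. Note that $1/d=o(\Psi(d))$.

**Lower bound on the loss.** Let $\mathcal D'$ consist of the edges whose two endpoints have degree at most $2d$. We assume only that $\mathcal D$ has $o(N)$ triangles and that $|\mathcal D'|\ge(1-9/d)L$. This includes the designs in (i).

Fix $\varepsilon\in(0,1)$. In Lemma 3, take $K=I$, so that $t_0=t_1=\tau_2$. Set
$$\rho_i=\rho_*,\qquad G_{ij}=\theta\,\mathbf 1\{i>j,\ \{i,j\}\in\mathcal D'\},\qquad\theta=(1+\varepsilon)\rho_*^2/\tau_2.$$
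Then $\|G\|_{\mathrm{op}}\le2d\theta$ and $\|G_i\|_2^2\le2d\theta^2=O(\rho_*^a)$. We may therefore use $\kappa=a/9$.

For an edge $\{i,j\}$, the product $G_{ik}G_{jk}$ vanishes unless $i,j,k$ form a triangle. The contribution of these products to (2) thus tends to zero as $N\to\infty$. The rest is at most
$$\rho_*^2-\tau_2\theta(1-9/d)+\eta\theta\le-\varepsilon\rho_*^2/2,$$
for $\eta=\varepsilon\tau_2/8$ and large $d$. Since $d^2\rho_*^2\to\infty$, condition (2) holds. Lemma 3 gives
$$\mathcal E^*-\overline{\mathcal E}\ge\Phi(\rho_*)-\Big(\frac{\tau_2}2+\eta\Big)\frac{d\theta^2}2-\frac1{d^2}\ge(1-O(\varepsilon)-o(1))\Psi(d).$$
Letting $\varepsilon\to0$ proves (i).

For the random design, standard second moment calculations (see Janson et al., 2000) show that $N^{-1}\sum_i(d_i-d)^2\to d$ in probability. The expected number of triangles is bounded in $N$. So, with probability tending to 1,
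$$\sum_i(d_i-d)^2\le2dN\quad\text{and there are at most }\sqrt N\text{ triangles}.\tag{13}$$
For $d\ge3$, such designs satisfy Appendix A.1. If $d_i>2d$, then $d_i\le2(d_i-d)^2/d$. Hence at most $4N\le9L/d$ edges lie outside $\mathcal D'$, and the lower bound applies.

**Upper bound on the loss.** First draw the pairs $I_1,\dots,I_L$ independently and uniformly, with replacement. Let $p_F$ be the probability of $F=\{\overline U\le d^{-2}\}$ over both the data and the pairs, and set $\Lambda=-N^{-1}\ln p_F$. We claim that, for large $N$,
$$\Lambda\ge\mathcal E^*-(1+o(1))\Psi(d).\tag{14}$$
We may assume that $\Lambda\le\mathcal E^*$.

Let $\mathbb Q$ be the joint law conditioned on $F$. Under $\mathbb Q$ the observations are exchangeable, and so are the $L$ pairs given the observations. Let $\nu$ and $\nu_2$ be the laws of $Z_1$ and $(Z_1,Z_2)$, and let $\rho=\|m(\nu)\|$. The chain rule and superadditivity of relative entropy give
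$$N\Lambda\ge N\,\mathrm{KL}(\nu\|\mu)+\lfloor N/2\rfloor\,\mathrm{KL}(\nu_2\|\nu\otimes\nu)+L\,\mathrm{KL}(\mathbb Q_{Z,I_1}\|\mathbb Q_Z\otimes\mathrm{Unif}),$$
where $Z$ denotes the whole sample.

For the last term, we use the variational inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Qf-\ln\mathbb E_Pe^f$, with $f=-th$ evaluated on the pair $I_1$ and $t\ge0$. We need three facts:

- The $\mathbb Q$-mean of $h$ on $I_1$ equals $\mathbb E_{\mathbb Q}\overline U\le d^{-2}$.
- Since $|h|\le1$, we have $\ln\mathbb E_{\nu_2}e^{-th}\le-t\,\mathbb E_{\nu_2}h+\frac12t^2e^t\,\mathbb E_{\nu_2}h^2$.
- By Jensen's inequality, $\rho^2\le\mathbb E_{\mathbb Q}\|\bar v\|^2\le\mathbb E_{\nu_2}h+2/N$.

For large $N$ and all $t\ge0$, these yield
$$\Lambda\ge\mathrm{KL}(\nu\|\mu)+\tfrac13\mathrm{KL}(\nu_2\|\nu\otimes\nu)+\frac LN\Big(t(\rho^2-2d^{-2})-\tfrac12t^2e^t\,\mathbb E_{\nu_2}h^2\Big).\tag{15}$$

Taking $t=d^{-1/2}$ in (15) shows that $\rho^2=O(d^{-1/2})$. Hence $\mathrm{KL}(\nu\|\mu)\ge J(\rho)=\mathcal E^*-o(1)$.

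Taking $t=0$ then gives $\mathrm{KL}(\nu\|\mu)\le\mathcal E^*$ and $\mathrm{KL}(\nu_2\|\nu\otimes\nu)=o(1)$. By Lemma 2 (iii) and Pinsker's inequality, $\nu_2$ is within $o(1)$ of $\mu_0\otimes\mu_0$ in total variation. Therefore $\mathbb E_{\nu_2}h^2=\tau_2+o(1)$.

Finally, taking $t=\rho^2/\tau_2$ and using (P), we obtain
$$\mathcal E^*-\Lambda\le(1+o(1))\,c\rho^a-(1-o(1))\frac{d\rho^4}{4\tau_2}+O(1/d)\le(1+o(1))\Psi(d).$$
This proves (14).

The $L$ pairs are distinct with probability tending to $e^{-d^2/4}>0$. Conditionally on this event, they form a uniform design drawn without replacement. By Markov's inequality, such a design satisfies $\mathbb P(F\mid\mathcal D)\le Np_F$ with probability tending to 1.

Let $\mathcal G_N$ be the set of designs satisfying this inequality and (13). For every sequence chosen from these sets, Lemma 1 and (14) give
$$\mathcal E^*-\underline{\mathcal E}\le(1+o(1))\Psi(d).$$
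Together with the lower bound, this proves (ii). ∎
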